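# Measuring Where Clarity Is Lowest: The Exact Price of Greedy Sensing for Gaussian Field Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman filtering of a spatiotemporal field with randomly placed sensors has a closed-form steady state when sampling is fast. We ask what is guaranteed if each sensor is instead sent to the location where the field is least certain. The field is a separable Gaussian process on a finite set of locations. Its spatial kernel is arbitrary, and its temporal kernel is stationary with a spectral density. Sensors relocate freely, and the cost is the long-run average of the largest prediction variance. In the limit of fast sampling at a fixed information rate, we determine exactly the worst ratio, over spatial kernels, between the greedy cost and the optimal cost. The ratio is $27/23$ for the Matérn-½ temporal kernel and at most $4/3$ for every such temporal kernel. In the same limit, the greedy cost is given by a concave program. For the Matérn-½ temporal kernel, we also prove a ratio of at most $13/3$ for every sampling interval, number of sensors and noise level, including zero noise.

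## 1 Introduction

Steady-state analysis tells a designer, before deployment, what accuracy a sensor network can sustain. Wang, Agrawal and Panagou [1] carry it out for a separable Gaussian field observed at random locations. For fast sampling, their steady-state covariance is an explicit function $\gamma$ of the averaged information matrix. The sensing resources enter through one parameter, $\theta=N_r/(\sigma_m^2\Delta t)$. Accuracy is reported as clarity [2], which is $1/(1+\text{variance})$ at a single location.

The filter also produces a clarity map at every step, and random placement ignores it. The obvious use of the map is to measure where it is lowest. This rule is myopic: the least certain location may owe its uncertainty to local fluctuations, and so reveal little about the rest of the field. We therefore ask:

*If sensors always go where clarity is lowest, how far can the worst-location accuracy fall short of the best schedule?*

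In the fast-sampling regime of [1], the worst case is determined by the function $\gamma$ alone. The main contributions are as follows.

- For every stationary temporal kernel with a spectral density, we compute the exact worst-case ratio of greedy to optimal cost in the fast-sampling limit (Theorem 8). It is $27/23$ for the model of [1], where greedy sensing loses less than $0.041$ in worst-location clarity.
- We identify the limiting greedy cost through an equivalence theorem (Theorem 7), and bound the ratio explicitly at a positive sampling interval (Theorem 5).
- For the Matérn-½ temporal kernel, we prove the ratio $13/3$ with no restriction on noise or sampling interval (Theorem 13).

The constants $27/23$, $4/3$ and $13/3$ do not depend on the spatial kernel or the number of locations.

## 2 Literature Review

Gupta et al. [3] bounded the expected Kalman covariance under stochastic sensor selection. Le Ny et al. [4] derived a convex relaxation that bounds the cost of all continuous-time schedules from below. Choe and Han [5] recently gave two-sided bounds for stochastic schedules. The convexity behind these lower bounds is also the basis of our Lemma 2.

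Guarantees for greedy sensing have mostly been sought through submodularity. Jawaid and Smith [6] showed that common Kalman error criteria lack this property. Chamon et al. [7] obtained approximate versions whose constants depend on the system. For general sensor selection, Ye et al. [8] showed that greedy choices can be arbitrarily poor. For the largest variance of a static Gaussian process, Krause et al. [9] gave a guarantee that assumes submodularity and enlarges the budget by a logarithmic factor.

Measuring at the point of largest variance is classical in static linear regression. Wynn [10] showed that it converges to the D-optimal design, which minimizes the largest variance by the Kiefer–Wolfowitz theorem [11]. For Gaussian processes, Srinivas et al. [12] bounded accumulated variances by the maximal information gain, and Bogunovic et al. [13] extended this to time-varying fields. We borrow their use of the chain rule for information. For independent locations with linearly growing variance and exact measurements, the rule is the Reduce-Max algorithm for bamboo trimming, analyzed for the peak cost by Kuszmaul [14].

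Our constant $\kappa$ below is modeled on the parameter that governs the price of anarchy in selfish routing [15, 16]. That literature also supplies the pattern of a scalar inequality matched by a small example. To our knowledge, no sharp approximation ratio was previously known for greedy sensing of a correlated, time-varying field.

## 3 Problem Formulation

Let $P$ be a set of $N_g$ locations. Let $K$ be a positive semidefinite spatial kernel matrix with positive diagonal, and put $\bar k=\max_pK_{pp}$. Choose $h_p\in\mathbb R^{N_g}$ with $h_p^\top h_q=K_{pq}$. The field is
$$f(t,p)=h_p^\top s(t).$$
The components of $s$ are independent centered stationary Gaussian processes with covariance
$$k_T(t)=\frac1{2\pi}\int S(\omega)e^{i\omega t}\,d\omega,\qquad k_T(0)=1 .$$

At each time $t_k=k\Delta t$, $k\ge1$, the $N_r$ sensors measure $f$ at locations $r_{k,1},\dots,r_{k,N_r}\in P$. The measurement errors are independent $\mathcal N(0,\sigma_m^2)$ variables. Except in Section 5.2, $\sigma_m>0$ and $\theta:=N_r/(\sigma_m^2\Delta t)$.

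Let $\Sigma_k$ be the covariance of $s(t_k)$ given the measurements taken before $t_k$. Put
$$\Pi_k(p)=h_p^\top\Sigma_kh_p,\qquad M_k=\max_p\Pi_k(p).$$
The worst-location clarity is $1/(1+M_k)$.

A *schedule* is any sequence of sensor locations. The covariance depends only on the locations used, so our bounds apply to each realization of a randomized or adaptive schedule.

The *greedy schedule* places the sensors one after another. Sensor $j$ goes to a location that maximizes the variance of $f(t_k,\cdot)$ given all earlier measurements, including those of sensors $1,\dots,j-1$ at time $t_k$. Ties are broken arbitrarily. We call this maximal variance $m_{k,j}$, so $m_{k,1}=M_k$.

Our objective is to compare
$$J_{\rm g}=\limsup_{T\to\infty}\frac1T\sum_{k=1}^TM_k\quad\text{(greedy)},\qquad J_{\rm opt}=\inf_{\text{schedules}}\ \liminf_{T\to\infty}\frac1T\sum_{k=1}^TM_k .$$
Likewise, $Q_{\rm g}$ is the lower limit of the time-averaged worst-location clarity under the greedy schedule. $Q_{\rm opt}$ is the supremum, over schedules, of its upper limit.

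## 4 Performance Bounds and Analytical Characterization

### 4.1 Bounds Valid for Every Schedule

Define
$$\gamma(x)=\frac1{2\pi x}\int\log\big(1+xS(\omega)\big)\,d\omega,\qquad\gamma(0)=1. \tag{1}$$
This is the classical filtering error of one component of $s$ observed continuously at information rate $x$ [17]. The function $\gamma$ is continuous and strictly decreasing, and $x\gamma(x)$ is increasing. For the Matérn-½ kernel $k_T(t)=e^{-|t|/l_t}$, it is the closed form of [1]:
$$\gamma(x)=\frac2{1+\sqrt{1+2l_tx}},\qquad x\gamma(x)^2=\frac2{l_t}\big(1-\gamma(x)\big). \tag{2}$$

The averaged information matrix of the first $T$ steps of a schedule is
$$X_T=\frac{\theta}{N_rT}\sum_{k\le T}\sum_j h_{r_{k,j}}h_{r_{k,j}}^\top\ \in\ \mathcal G:=\operatorname{conv}\{\theta h_ph_p^\top:p\in P\}.$$
Matrices in $\mathcal G$ have eigenvalues in $[0,\theta\bar k]$. Put
$$v(X)=\max_ph_p^\top\gamma(X)h_p,\qquad v^*=\min_{X\in\mathcal G}v(X).$$
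Since $\mathcal G$ is a convex hull,
$$\operatorname{tr}Y\gamma(X)\le\theta\,v(X)\qquad\text{for all }X,Y\in\mathcal G. \tag{3}$$

Let $\gamma_\Delta(x)$ be the variance of one component of $s(0)$ given its values at $-\Delta t,-2\Delta t,\dots$, each observed with noise variance $1/(x\Delta t)$. Put
$$\beta=\min\Big\{1,\ \inf_{0\le x\le\theta\bar k}\frac{\gamma_\Delta(x)}{\gamma(x)}\Big\}.$$

**Lemma 1 [Effect of Sampling].** *We have $\log(1+x\Delta t\,\gamma_\Delta(x))\le x\Delta t\,\gamma(x)$. As $\Delta t\to0$ with $\theta$ fixed, $\gamma_\Delta(x)\to\gamma(x)$ and $\beta\to1$. For the Matérn-½ temporal kernel, $\beta=1$ for all $\Delta t$.*

*Proof.* See Appendix A.1.

**Lemma 2 [Variance Lower Bound].** *For every schedule and every $T$,*
$$\frac1T\sum_{k\le T}M_k\ge\beta\,v(X_T),\qquad \frac1T\sum_{k\le T}\frac1{1+M_k}\le\frac1{1+\beta\,v(X_T)} .$$

*Proof.* See Appendix A.2.

Let $u_{k,j}$ be the variance of $f(t_k,r_{k,j})$ given all earlier measurements, including those of sensors $1,\dots,j-1$. Put
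$$I_T=\sum_{k\le T}\sum_j\log\big(1+u_{k,j}/\sigma_m^2\big).$$

**Lemma 3 [Information Upper Bound].** *For every schedule, if $X_T\to X$ along a subsequence, then along that subsequence*
$$\limsup\frac{I_T}{T\Delta t}\le\operatorname{tr}X\gamma(X).$$

*Proof.* See Appendix A.3.

The constant that governs greedy sensing is
$$\kappa=\sup_{0<x<y}\ \frac xy\Big(1-\frac{\gamma(y)}{\gamma(x)}\Big). \tag{4}$$

**Lemma 4 [Trace Inequality].** *We have $\kappa\le1/4$. For all $X,Y\succeq0$,*
$$\operatorname{tr}X\gamma(X)\le\operatorname{tr}X\gamma(Y)+\kappa\operatorname{tr}Y\gamma(X).$$
*Moreover, $\operatorname{tr}(X-Y)(\gamma(X)-\gamma(Y))<0$ unless $X=Y$.*

*Proof.* See Appendix A.4.

### 4.2 Upper Bound for the Greedy Schedule

Write $\lambda(u)=\log(1+u)/u$.

**Theorem 5 [Greedy Upper Bound].** *Let $\lambda=\lambda(\theta\Delta t\,\bar k)$, and suppose that $\beta\lambda>\kappa$. With $c=1/(\beta\lambda-\kappa)$,*
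$$J_{\rm g}\le c\,\beta v^*\le c\,J_{\rm opt},\qquad Q_{\rm g}\ge\frac{Q_{\rm opt}}{c-(c-1)Q_{\rm opt}} .$$

*Proof.* For the greedy schedule, $u_{k,j}=m_{k,j}$. After sensor $j$ measures, its own location has variance $(1/m_{k,j}+1/\sigma_m^2)^{-1}$. Hence
$$\frac1{m_{k,j}}\le\frac1{M_k}+\frac{j-1}{\sigma_m^2}. \tag{5}$$
The resulting product telescopes:
$$\prod_{j=1}^{N_r}\Big(1+\frac{m_{k,j}}{\sigma_m^2}\Big)\ge\prod_{j=1}^{N_r}\frac{1/M_k+j/\sigma_m^2}{1/M_k+(j-1)/\sigma_m^2}=1+\theta\Delta t\,M_k .$$
Since $M_k\le\bar k$ and the logarithm is concave, $I_T\ge\lambda\theta\Delta t\sum_{k\le T}M_k$.

Take any subsequence along which $\frac1T\sum_{k\le T}M_k\to J$ and $X_T\to X$. Lemmas 2 and 3 give
$$\beta\,v(X)\le J\le\frac{\operatorname{tr}X\gamma(X)}{\lambda\theta}. \tag{6}$$
Let $Y\in\mathcal G$ attain $v^*$. By Lemma 4, Eq. (3) and the left side of Eq. (6),
$$\operatorname{tr}X\gamma(X)\le\theta v^*+\kappa\theta\,v(X)\le\theta v^*+\kappa\theta J/\beta. \tag{7}$$
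With the right side of Eq. (6), this gives $(\beta\lambda-\kappa)J\le\beta v^*$. We may choose the subsequence so that $J=J_{\rm g}$.

Lemma 2 gives $\beta v^*\le J_{\rm opt}$ and $\beta v^*\le1/Q_{\rm opt}-1$. Jensen's inequality gives $Q_{\rm g}\ge1/(1+J_{\rm g})$. Both claims follow. ∎

**Remark 6.** Uniform random placement has no such guarantee for this criterion. Take $N_g-1$ perfectly correlated locations and one independent location, all of unit variance. By Lemma 2, uniform placement costs at least $\beta\gamma(\theta/N_g)$ almost surely, which is near $1$ for large $N_g$ and small $\Delta t$. By Theorem 7 below, the greedy cost tends to $\gamma(\theta/2)$.

### 4.3 Fundamental Limits under Fast Sampling

In this subsection $\theta$, $K$ and $k_T$ are fixed and $\Delta t\to0$, as in [1]. Put $\Gamma(x)=\int_0^x\gamma$.

**Theorem 7 [Equivalence].** *Exactly one $X^\circ\in\mathcal G$ satisfies*
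$$\theta\,v(X^\circ)=\operatorname{tr}X^\circ\gamma(X^\circ). \tag{8}$$
*It is the maximizer of the concave function $\operatorname{tr}\Gamma(X)$ on $\mathcal G$. With $v^\circ:=v(X^\circ)$,*
$$\lim_{\Delta t\to0}J_{\rm g}=v^\circ,\qquad(1-\kappa)\,v^\circ\le v^*\le v^\circ .$$

*Proof.* Eq. (8) says that $\operatorname{tr}(Y-X^\circ)\gamma(X^\circ)\le0$ for all $Y\in\mathcal G$. This is the first-order condition for maximizing $\operatorname{tr}\Gamma$, so a solution exists. If $X$ and $Y$ are both solutions, adding their conditions gives $\operatorname{tr}(X-Y)(\gamma(X)-\gamma(Y))\ge0$. Then $X=Y$ by Lemma 4.

For each $\Delta t$, choose $X$ as in Eq. (6) with $J=J_{\rm g}$. As $\Delta t\to0$, we have $\beta\to1$ and $\lambda\to1$. Every limit point of these matrices therefore satisfies $\theta v(X)\le\operatorname{tr}X\gamma(X)$. The reverse inequality is Eq. (3), so the limit point is $X^\circ$. Eq. (6) then gives $J_{\rm g}\to v^\circ$.

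Finally, the first inequality in Eq. (7) holds for any $X\in\mathcal G$. At $X=X^\circ$ it reads $v^\circ\le v^*+\kappa v^\circ$. ∎

**Theorem 8 [Exact Price of Greedy Sensing].** *Fix $k_T$ and $\theta$. For every $K$,*
$$\limsup_{\Delta t\to0}\frac{J_{\rm g}}{J_{\rm opt}}\le\frac1{1-\kappa}\le\frac43 .$$
*For every $\varepsilon>0$, there are a finite set $P$ and a kernel matrix $K\succ0$ with*
$$\liminf_{\Delta t\to0}\frac{J_{\rm g}}{J_{\rm opt}}\ge\frac1{1-\kappa}-\varepsilon .$$

*Proof.* The upper bound follows from Theorem 5 and Lemmas 1 and 4.

For the lower bound, fix $0<x<y$ and $\eta>(y-x)\gamma(x)$. Let $e_0,\dots,e_n$ be orthonormal, and put
$$h_0=\sqrt{y/\theta}\;e_0,\qquad h_i=\big(\sqrt x\,e_0+\sqrt\eta\,e_i\big)/\sqrt\theta,\quad i=1,\dots,n .$$
Location $0$ sees a common mode strongly. The other locations see it weakly, and each has its own local fluctuation.

Let $X^{(n)}=\frac\theta n\sum_{i\ge1}h_ih_i^\top$. In operator norm, $\|X^{(n)}-xe_0e_0^\top\|=O(n^{-1/2})$. Approximating $\gamma$ uniformly by polynomials gives $\|\gamma(X^{(n)})-\gamma(xe_0e_0^\top)\|\to0$. Thus, as $n\to\infty$,
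$$\theta\,h_0^\top\gamma(X^{(n)})h_0\to y\gamma(x),\qquad\theta\,h_i^\top\gamma(X^{(n)})h_i\to x\gamma(x)+\eta\quad(i\ge1).$$
The second limit is the larger, and by symmetry the $n$ values with $i\ge1$ are equal. For large $n$, $X^{(n)}$ therefore satisfies Eq. (8). By Theorem 7, $\theta\lim_{\Delta t\to0}J_{\rm g}$ tends to $x\gamma(x)+\eta$ as $n\to\infty$.

Now send all sensors to location $0$ at every step. This gives
$$\theta J_{\rm opt}\le\max\{y\gamma_\Delta(y),\ x\gamma_\Delta(y)+\eta\}.$$
As $\Delta t\to0$, the right side tends to $x\gamma(y)+\eta$, because $\eta>(y-x)\gamma(y)$.

Letting $\eta\downarrow(y-x)\gamma(x)$, we obtain
$$\frac{x\gamma(x)+\eta}{x\gamma(y)+\eta}\ \longrightarrow\ \Big[1-\frac xy\Big(1-\frac{\gamma(y)}{\gamma(x)}\Big)\Big]^{-1}.$$
The supremum over $x<y$ is $1/(1-\kappa)$. ∎

**Corollary 9.** *For the Matérn-$\nu$ temporal kernel, $\kappa=\alpha(1+\alpha)^{-1-1/\alpha}$ with $\alpha=2\nu/(2\nu+1)$. For the squared-exponential temporal kernel, $\kappa=1/4$.*

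*Proof.* For the Matérn kernel, rescale time so that $S(\omega)=C(1+\omega^2)^{-q/2}$ with $q=2\nu+1$. Substituting $\omega=x^{1/q}w$ in Eq. (1) gives
$$x^\alpha\gamma(x)=\frac1{2\pi}\int\log\Big(1+C\,(x^{-2/q}+w^2)^{-q/2}\Big)\,dw .$$
This increases in $x$ to a finite positive limit. For $r=x/y$, we thus have $\gamma(y)/\gamma(x)\ge r^\alpha$, with equality in the limit $x\to\infty$. Hence $\kappa=\max_{0\le r\le1}r(1-r^\alpha)$, which is the stated value.

For the squared-exponential kernel, $x\gamma(x)\sim C(\log x)^{3/2}$. So $\gamma(y)/\gamma(x)\to r$ as $x\to\infty$, and $r=1/2$ gives $\kappa=1/4$. ∎

| Temporal kernel | Worst ratio $1/(1-\kappa)$ |
|---|---|
| Matérn-½ | $27/23\approx1.174$ |
| Matérn-3/2 | $\approx1.255$ |
| Matérn-5/2 | $\approx1.281$ |
| Squared exponential | $4/3$ |

**Remark 10.** The guarantee concerns accuracy at equal resources. It does not give a bounded factor in resources at equal accuracy. In the example above, multiply the greedy schedule's $\theta$ by $A$ with $1\le A<y/x$. The same computation gives the scaled cost $x\gamma(Ax)+\eta$, which still exceeds $x\gamma(y)+\eta$. The ratio $y/x$ is arbitrary.

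## 5 Application to the Matérn-½ Field Model

We now take $k_T(t)=e^{-|t|/l_t}$, so $\beta=1$ and $\kappa=4/27$. Put $b=e^{-2\Delta t/l_t}$ and $a=(1-b)/b$. Let $\Sigma_k^+$ be the covariance after the measurements at $t_k$. Then $\Sigma_1=I$ and
$$\Sigma_{k+1}=b\,\Sigma_k^++(1-b)I,\qquad\Sigma_{k+1}-\Sigma_k^+=a\,(I-\Sigma_{k+1}). \tag{9}$$
In particular, $(1-b)I\preceq\Sigma_k\preceq I$. For the greedy schedule, the largest variance after step $k$ is at most each $m_{k,j}$. Therefore
$$M_{k+1}\le\frac1{N_r}\sum_jm_{k,j}+(1-b)\bar k. \tag{10}$$

### 5.1 Steady State of the Greedy Filter

Under fast sampling, the greedy variance is close to $v^\circ$ at all late times, and not only on average.

**Proposition 11 [Steady State].** *Fix $K$, $l_t$ and $\theta$. For the greedy schedule, as $\Delta t\to0$,*
$$\limsup_{k\to\infty}\|\Sigma_k-\gamma(X^\circ)\|=O(\sqrt{\Delta t}).$$

*Proof.* See Appendix A.5.

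### 5.2 A Guarantee at Every Noise Level

Theorem 5 loses its force when individual measurements are accurate. We now allow any $\sigma_m\ge0$ and use a different argument. Its first step limits how much any schedule can keep track of.

**Lemma 12 [Tracking Capacity].** *Consider any schedule, and a subsequence along which $\frac1T\sum_{k\le T}M_k\to V$ and $\frac1T\sum_{k\le T}\Sigma_k\to\bar\Sigma$. Then $B:=\bar\Sigma^{-1}-I\succeq0$ satisfies*
$$a\operatorname{tr}B\le\frac73\,N_r\,\frac V{V+\sigma_m^2}.$$

*Proof.* See Appendix A.6.

**Theorem 13 [Uniform Guarantee].** *For the Matérn-½ temporal kernel and all $K$, $\Delta t>0$, $N_r\ge1$ and $\sigma_m\ge0$,*
$$J_{\rm g}\le\tfrac{13}3\,J_{\rm opt}.$$
*If $N_r=1$, the constant can be replaced by $10/3$.*

*Proof.* Fix a competing schedule, and apply Lemma 12 along a subsequence that attains its lower limit $V$. Then $h_p^\top\bar\Sigma h_p\le V$ for every $p$, and $V\ge(1-b)\bar k>0$.

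We follow the potential $\operatorname{tr}B\Sigma$ along the *greedy* schedule. It is bounded, and by Eq. (9) each prediction step raises it by at most $a\operatorname{tr}B$.

Consider a measurement with vector $h$, taken when the covariance is $\Sigma$, and put $m=h^\top\Sigma h$. By the Cauchy–Schwarz inequality and $\Sigma^2\preceq\Sigma$,
$$m^2\le(h^\top\bar\Sigma h)\,(h^\top\Sigma\bar\Sigma^{-1}\Sigma h)\le V\big(h^\top\Sigma B\Sigma h+m\big).$$
The measurement therefore lowers the potential by
$$\frac{h^\top\Sigma B\Sigma h}{m+\sigma_m^2}\ \ge\ F(m):=\frac{m(m-V)}{V(m+\sigma_m^2)} .$$
If $\sigma_m=0$, read $F(m)=m/V-1$. The bound then also holds at $m=0$, where nothing changes. The function $F$ is convex, since
$$V\,F(m)=m-V-\sigma_m^2+\frac{\sigma_m^2(V+\sigma_m^2)}{m+\sigma_m^2}.$$

Let $\bar m$ be the upper limit of the averages of the $m_{k,j}$. Summing the changes of the potential and applying Jensen's inequality gives $N_rF(\bar m)\le a\operatorname{tr}B$. If $\bar m>V$, Lemma 12 yields
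$$\frac{\bar m-V}V\cdot\frac V{V+\sigma_m^2}\le F(\bar m)\le\frac73\cdot\frac V{V+\sigma_m^2}.$$
So $\bar m\le\frac{10}3V$ in every case.

If $N_r=1$, then $J_{\rm g}=\bar m$. In general, Eq. (10) gives $J_{\rm g}\le\bar m+V$. Taking the infimum over competing schedules completes the proof. ∎

### 5.3 Number of Sensors

The design problem in [1] is to find the smallest $N_r$ that meets a target for the average clarity. For the worst-location clarity, Theorem 7 supplies both a design value and a certificate. Here
$$\Gamma(x)=\frac2{l_t}\Big(z-1-\log\frac{1+z}2\Big),\qquad z=\sqrt{1+2l_tx}.$$
Maximizing $\operatorname{tr}\Gamma$ on $\mathcal G$ gives $q^\circ=1/(1+v^\circ)$, the clarity that the greedy schedule sustains as $\Delta t\to0$. By Lemma 2 and Theorem 7, at *every* sampling interval with the same $\theta$,
$$Q_{\rm opt}\le\frac1{1+\frac{23}{27}v^\circ}\le q^\circ+\frac{\sqrt{27}-\sqrt{23}}{\sqrt{27}+\sqrt{23}}<q^\circ+0.041 .$$
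For example, if $N_r$ sensors give $q^\circ<0.884$, no schedule with these sensors reaches clarity $0.9$.

For large teams, the following variant of Theorem 5 depends only on the quality of a single measurement.

**Corollary 14.** *For the Matérn-½ temporal kernel with $\sigma_m>0$, suppose that $\lambda_1:=\lambda(\bar k/\sigma_m^2)>4/27$. Then, for every $N_r$,*
$$J_{\rm g}\le\frac{J_{\rm opt}+2\bar k\Delta t/l_t}{\lambda_1-4/27}.$$

*Proof.* We have $I_T\ge\lambda_1\sigma_m^{-2}\sum_{k\le T,\,j}m_{k,j}$. Eq. (10), Lemma 3 and Eq. (7) then give $\lambda_1\big(J_{\rm g}-(1-b)\bar k\big)\le v^*+\frac4{27}J_{\rm g}$. Now use $v^*\le J_{\rm opt}$, $\lambda_1\le1$ and $1-b\le2\Delta t/l_t$. ∎

The simulation parameters of [1] are $\bar k=4$, $\sigma_m^2=10$, $\Delta t=0.02$ and $l_t=60$. With these values and on-grid sensing, $J_{\rm g}\le1.45\,(J_{\rm opt}+0.003)$ for every grid and every number of sensors.

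## 6 Conclusions

This paper compared greedy sensing with the best schedule for the worst-location accuracy of a separable Gaussian field on a finite set. Under fast sampling, the worst ratio is an explicit functional of the scalar filtering error $\gamma$. It equals $27/23$ for Matérn-½ dynamics and never exceeds $4/3$. For Matérn-½ dynamics, a ratio of at most $13/3$ holds at every noise level and sampling interval.

We do not claim that $13/3$ is sharp. The extremal examples use specially constructed spatial kernels, so the ratio may be smaller for a given family such as the spatial Matérn kernels. Sensors with motion constraints are not covered.

## A Proofs

We use the following identity. Let $X,Y$ be symmetric, with eigenvalues $x_i,y_j$ and orthonormal eigenvectors $\xi_i,\zeta_j$. With $w_{ij}=(\xi_i^\top\zeta_j)^2$,
$$\operatorname{tr}g_1(X)g_2(Y)=\sum_{i,j}w_{ij}\,g_1(x_i)\,g_2(y_j). \tag{11}$$
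In particular, for concave differentiable $g$,
$$\operatorname{tr}g(X)-\operatorname{tr}g(Y)\ge\operatorname{tr}g'(X)(X-Y). \tag{12}$$
We write $G_k=\sigma_m^{-2}\sum_jh_{r_{k,j}}h_{r_{k,j}}^\top$, so that $\sum_{k\le T}G_k=T\Delta t\,X_T$.

### A.1 Proof of Lemma 1

Kolmogorov's formula [18, Sec. 5.8] states that the logarithm of the one-step prediction variance of a stationary sequence is the mean of the logarithm of its spectral density. Here the density is normalized so that its mean is the variance. Apply it to $\sqrt{x\Delta t}\,s_1(t_k)$ plus unit white noise. With $S_\Delta(\omega)=\sum_{n\in\mathbb Z}S(\omega+2\pi n/\Delta t)$,
$$\log\big(1+x\Delta t\,\gamma_\Delta(x)\big)=\frac{\Delta t}{2\pi}\int_{|\omega|\le\pi/\Delta t}\log(1+xS_\Delta)\,d\omega .$$
The function $u\mapsto\log(1+u)$ is subadditive, so the right side is at most $x\Delta t\,\gamma(x)$.

Since $S_\Delta\ge S$ and $\log(1+u)\le u$, the same identity gives
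$$\gamma_\Delta(x)\ge\gamma(x)-\frac1{2\pi}\int_{|\omega|>\pi/\Delta t}S\,d\omega .$$
The two bounds give $\gamma_\Delta\to\gamma$. They also give $\beta\to1$, because $\gamma\ge\gamma(\theta\bar k)>0$ on $[0,\theta\bar k]$.

For the Matérn-½ kernel, put $u=\gamma_\Delta(x)$ and $u^+=u/(1+x\Delta t\,u)$. The scalar form of Eq. (9) gives
$$x\Delta t\,u^2\ge u-u^+=a(1-u)\ge\frac{2\Delta t}{l_t}(1-u).$$
Comparison with Eq. (2) yields $u\ge\gamma(x)$. ∎

### A.2 Proof of Lemma 2

Let $R$ be the covariance of $(s(0),s(-\Delta t),\dots,s(-T\Delta t))$. Given measurements of this vector with information matrix $W$, the variance of $h_p^\top s(0)$ is $d^\top(I+R^{1/2}WR^{1/2})^{-1}d$ for a fixed vector $d\ne0$. Its reciprocal is
$$\psi(W)=\min_{z^\top d=1}z^\top\big(I+R^{1/2}WR^{1/2}\big)z ,$$
which is concave and nondecreasing in $W$.

By stationarity, $1/\Pi_k(p)=\psi(W_k)$, where $W_k=\operatorname{diag}(0,G_{k-1},\dots,G_{k-T})$ and $G_i=0$ for $i\le0$. Moreover,
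$$\frac1T\sum_{k\le T}W_k\preceq\bar W:=\operatorname{diag}(0,\Delta tX_T,\dots,\Delta tX_T).$$
In an eigenbasis of $X_T$, the problem with information $\bar W$ splits into independent scalar prediction problems with finite past. Hence $1/\psi(\bar W)\ge h_p^\top\gamma_\Delta(X_T)h_p$, and
$$\frac1T\sum_{k\le T}\frac1{\Pi_k(p)}\le\frac1{\beta\,h_p^\top\gamma(X_T)h_p}.$$

Choose $p$ to attain $v(X_T)$, and use $M_k\ge\Pi_k(p)$. The first claim follows from the inequality of arithmetic and harmonic means. The second follows from Jensen's inequality for $u\mapsto u/(1+u)$ at $u=1/\Pi_k(p)$. ∎

### A.3 Proof of Lemma 3

By the chain rule, $I_T=\log\det(I+C/\sigma_m^2)$, where $C$ is the covariance of the measured field values. Set $G_k=0$ for $k\notin[1,T]$.

Fix $L$, and let $R_L$ be the covariance of $L$ consecutive samples of $s$. The function $\Psi_L(W)=\log\det(I+R_L^{1/2}WR_L^{1/2})$ is concave and nondecreasing.

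There are $T+L-1$ windows of $L$ consecutive steps that meet $[1,T]$, and they form $L$ partitions of $[1,T]$. Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. Applying it to each partition gives
$$L\,I_T\le\sum_{i=2-L}^{T}\Psi_L\big(\operatorname{diag}(G_i,\dots,G_{i+L-1})\big)\le(T+L-1)\,\Psi_L(I_L\otimes\Delta tX_T).$$
The last step uses concavity and monotonicity, because at each position of the window the blocks sum to $T\Delta tX_T$.

Let $T\to\infty$ along the subsequence, and then let $L\to\infty$. If $x_i$ are the eigenvalues of $X$, the chain rule and Lemma 1 give
$$\frac1L\Psi_L(I_L\otimes\Delta tX)\to\sum_i\log\big(1+x_i\Delta t\,\gamma_\Delta(x_i)\big)\le\Delta t\operatorname{tr}X\gamma(X).\qquad∎$$

### A.4 Proof of Lemma 4

Since $x\gamma(x)$ increases, $\gamma(y)/\gamma(x)\ge x/y$ for $x<y$. Thus $\kappa\le\max_rr(1-r)=1/4$.

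For all $x,y\ge0$,
$$x\gamma(x)\le x\gamma(y)+\kappa\,y\gamma(x).$$
This is Eq. (4) when $0<x<y$, and it is immediate otherwise. Multiplying by $w_{ij}$ and summing as in Eq. (11) proves the trace inequality.

Finally, $\sum w_{ij}(x_i-y_j)(\gamma(x_i)-\gamma(y_j))$ is negative unless $\sum w_{ij}(x_i-y_j)^2=\|X-Y\|_F^2$ vanishes. ∎

### A.5 Proof of Proposition 11

Put $Z_k=\Sigma_k^{-1}$, $\Sigma^\circ=\gamma(X^\circ)$, $Z^\circ=(\Sigma^\circ)^{-1}$ and $\Xi(Z)=\frac2{l_t}(Z^2-Z)$. By Eq. (2), $\Xi(Z^\circ)=X^\circ$.

Since $G_k\preceq\theta\Delta t\,\bar kI$, monotonicity of the Riccati recursion and Lemma 1 give $\gamma(\theta\bar k)I\preceq\Sigma_k\preceq I$. All remainders below are therefore uniform in $k$. With $\hat G_k=G_k/\Delta t\in\mathcal G$,
$$Z_{k+1}=Z_k+\Delta t\,\big(\hat G_k-\Xi(Z_k)\big)+O(\Delta t^2).$$

By Eq. (5), $\operatorname{tr}\hat G_k\Sigma_k\ge\theta M_k-O(\Delta t)\ge\operatorname{tr}X^\circ\Sigma_k-O(\Delta t)$. By Eqs. (3) and (8), $\operatorname{tr}\hat G_k\Sigma^\circ\le\operatorname{tr}X^\circ\Sigma^\circ$. Hence $D_k=\operatorname{tr}\Sigma^\circ Z_k-\log\det(\Sigma^\circ Z_k)-N_g$ satisfies
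$$D_{k+1}-D_k\le\Delta t\operatorname{tr}\big[(\Sigma^\circ-\Sigma_k)(\Xi(Z^\circ)-\Xi(Z_k))\big]+O(\Delta t^2).$$

Let $z_i,z_j^\circ\ge1$ be the eigenvalues of $Z_k$ and $Z^\circ$. By Eq. (11), the trace equals
$$-\frac2{l_t}\sum_{i,j}w_{ij}\,\frac{(z_i-z_j^\circ)^2}{z_iz_j^\circ}\,(z_i+z_j^\circ-1)\le-\frac2{l_t}D_k .$$
Here we used $r-1-\log r\le(r-1)^2/r$ with $r=z_i/z_j^\circ$.

Thus $D_{k+1}\le(1-2\Delta t/l_t)D_k+O(\Delta t^2)$, and $\limsup_kD_k=O(\Delta t)$. On the compact range of $Z_k$, $D_k$ is at least a constant multiple of $\|\Sigma_k-\Sigma^\circ\|^2$. ∎

### A.6 Proof of Lemma 12

We prove two bounds on $a\operatorname{tr}B$.

*Noise bound.* Let $\sigma_m>0$. The measurements at step $k$ lower $\log\det\Sigma$ by at most $N_r\log(1+M_k/\sigma_m^2)$. By Eqs. (12) and (9), the following prediction step raises it by at least $a\operatorname{tr}(\Sigma_{k+1}^{-1}-I)$. The sequence $\log\det\Sigma_k$ is bounded. Averaging over $k$ and applying Jensen's inequality on both sides gives
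$$a\operatorname{tr}B\le N_r\log(1+V/\sigma_m^2).$$

*Rank bound.* Let $\sigma_m\ge0$, and write $\tilde\Sigma=\bar\Sigma^{-1/2}\Sigma\,\bar\Sigma^{-1/2}$. Let $g(z)=1-(1-z/2)_+^2$ for $z\ge0$. This function is concave and nondecreasing, takes values in $[0,1]$, and has $g'(z)\ge1-z/2$.

The measurements at one step subtract a positive semidefinite matrix of rank at most $N_r$. By eigenvalue interlacing, they lower $\operatorname{tr}g(\tilde\Sigma)$ by at most $N_r$.

We have $\bar\Sigma^{-1}-\tilde\Sigma_{k+1}\succeq0$. So, by Eqs. (12) and (9), the prediction step raises $\operatorname{tr}g(\tilde\Sigma)$ by at least
$$a\operatorname{tr}\big[g'(\tilde\Sigma_{k+1})(\bar\Sigma^{-1}-\tilde\Sigma_{k+1})\big]\ge a\operatorname{tr}\big[(I-\tfrac12\tilde\Sigma_{k+1})(\bar\Sigma^{-1}-\tilde\Sigma_{k+1})\big].$$
The last expression is convex in $\tilde\Sigma_{k+1}$, whose average tends to $I$. Averaging gives $\frac12a\operatorname{tr}B\le N_r$. This settles the case $\sigma_m=0$.

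For $\sigma_m>0$, put $u=\log(1+V/\sigma_m^2)$. The function $u/(1-e^{-u})$ is increasing, so
$$\frac{a\operatorname{tr}B}{N_r}\le\min\{u,2\}\le\frac{2\,(1-e^{-u})}{1-e^{-2}}\le\frac73\cdot\frac V{V+\sigma_m^2}.\qquad∎$$
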